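\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}
\renewcommand{\P}{{\mathbb{P}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On Tomaszewski's problem for free Rademacher variables:\\
equal weights are extremal at every threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\epsilon_1,\dots,\epsilon_n$ be freely independent Rademacher variables, and let $a_1,\dots,a_n$ be operators in an algebra free from them, with $\sum a_i^*a_i=1$. We prove that $S=\sum\epsilon_ia_i$ satisfies Tomaszewski's inequality
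$$\P\{|S|\le 1\}\ge 1/2 .$$
For every $n$ and every $\xi\geq 0$ we also find the exact maximum and minimum of $\P\{|S|>\xi\}$. Both are attained when the nonzero coefficients are equal scalars. For independent signs, the inequality fails already for complex coefficients, and equal weights do not always maximize the tail.

The proof reduces the problem to sums of free projections, for which we establish the free form of Hoeffding's theorem on the number of successes. As an application, give independent random signs to the entries of a real matrix with $N$ unit columns. If its entries above a small level form no short cycle, then the Gram matrix has on average at most $(1/2+\delta)N$ eigenvalues above $1+\delta$. The level and the cycle length depend only on $\delta$.
\end{abstract}

\section{Introduction and results}

Tomaszewski asked whether independent Rademacher variables and real weights with $\sum a_i^2=1$ always satisfy
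$$\P\{|a_1\epsilon_1+\dots+a_n\epsilon_n|\le1\}\ge1/2 .$$
Van Zuijlen \cite{vZ} proved this in the uniform case $a_1=\dots=a_n$. Hendriks and van Zuijlen \cite{HvZ} treated the uniform case at other thresholds, and Keller and Klein \cite{KK} proved the conjecture in full.

Two natural strengthenings are false. First, the uniform case does not govern the general one: Pinelis \cite{P} disproved the conjecture, attributed to Edelman, that equal weights give the largest tail at every threshold. Second, the inequality does not extend beyond real weights: the three coefficients $e^{2\pi\ii j/3}/\sqrt3$ give probability $1/4$. We show that both strengthenings hold when independence is replaced by freeness. The coefficients may then even be noncommuting operators.

Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\tau$. For self-adjoint $y\in\cA$ write $\P\{y\in I\}=\tau(1_I(y))$. Unital subalgebras are \emph{free} if $\tau(y_1\cdots y_k)=0$ whenever each $y_j$ is an element of trace zero of one of them and neighbours come from different ones. Our standing assumption is:
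\begin{quote}
(F) $\epsilon_1,\dots,\epsilon_n\in\cA$ are unitaries of trace zero, $\cB\subset\cA$ is a von Neumann subalgebra, and $\cB$ and the $*$-algebras generated by the individual $\epsilon_i$ are free.
\end{quote}
We study
\begin{equation}\label{S}
S=\sum_{i=1}^n\epsilon_ia_i,\qquad a_i\in\cB,\qquad \sum_{i=1}^na_i^*a_i=1,\qquad |S|=(S^*S)^{1/2}.
\end{equation}
We note the following.
\begin{itemize}
\item[i)] Self-adjoint $\epsilon_i$ take the values $\pm1$ with probability $1/2$. These are the free Rademacher variables. No relation between the $a_i$ is assumed other than the normalization.
\item[ii)] Fix $n$. Let $U_i$ be independent Haar unitary matrices of growing size, and let $A_i$ be deterministic matrices with $\sum A_i^*A_i=I$. By Voiculescu's asymptotic freeness theorem (see \cite{NS}), every limit point of the mean singular value distribution of $\sum U_iA_i$ is the law of such an $|S|$.
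\item[iii)] The uniform case is explicit. Put $T_k(\xi)=\P\{|\epsilon_1+\dots+\epsilon_k|>\xi\sqrt k\}$. By Lemma \ref{fix} below, this does not depend on the choice of the $\epsilon_i$. We have $T_1=1_{[0,1)}$, and Kesten's formula \cite{Ke} gives
$$T_k(\xi)=\frac1\pi\int_\xi^{2\sqrt{1-1/k}}\frac{\sqrt{4(1-1/k)-t^2}}{1-t^2/k}\,\dd t\qquad(k\ge2),$$
read as $0$ when $\xi$ exceeds the upper limit. The limit $T_\infty$ is the two-sided tail of the standard semicircle law.
\end{itemize}

Our first result is Tomaszewski's inequality in this setting.

\begin{thm}\label{A}
Under {\rm(F)} and \eqref{S} we have $\P\{|S|>1\}\le\P\{|S|<1\}$. In particular
$$\P\{|S|\le1\}\ge1/2,$$
with equality for $n=2$ and $a_1=a_2=1/\sqrt2$.
\end{thm}

The second solves the extremal problem for every $n$ and every threshold.

\begin{thm}\label{B}
Under {\rm(F)} and \eqref{S} we have, for every $\xi\ge0$,
\begin{equation}\label{main}
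\min_{1\le k\le n}T_k(\xi)\le\P\{|S|>\xi\}\le\max_{1\le k\le n}T_k(\xi).
\end{equation}
Both bounds are attained. Moreover:
\begin{itemize}
\item[a)] For $\xi\ge\sqrt2$ we have $\P\{|S|>\xi\}\le T_n(\xi)\le T_\infty(\xi)$. For $0<\xi<\sqrt2$ we have $T_k(\xi)>T_\infty(\xi)$ for all large $k$, so that $\sqrt2$ cannot be lowered.
\item[b)] For $1\le\xi\le\sqrt{3/2}$ we have $\P\{|S|>\xi\}\le T_2(\xi)=\pi^{-1}\arccos(\xi^2-1)$.
\item[c)] For $n\ge2$ we have $\P\{|S|<1\}\le1-T_n(1)$. These numbers increase strictly from $1/2$ to the limit $\frac13+\frac{\sqrt3}{2\pi}\approx0.609$.
\end{itemize}
\end{thm}

In a) the limit law dominates with constant $1$. For independent signs the best constant in the Gaussian comparison is $3.178\ldots$, by a theorem of Bentkus and Dzindzalieta \cite{BD}. Part c) shows that the oscillation in $n$ studied in \cite{vZ} is absent for free signs.

Theorem \ref{B} rests on a result about projections. Call $\theta\in[0,1]^n$ \emph{uniform} if its coordinates other than $0$ and $1$ are all equal. There are finitely many uniform vectors with a given sum.

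\begin{thm}\label{C}
Let $\mu_\theta$ be the law of a sum of $n$ free projections with traces $\theta_1,\dots,\theta_n$. Fix $\rho\in[0,n]$ and $\lambda\in\mathbb R$. The maximum and the minimum of $\mu_\theta(\lambda,\infty)$ subject to $\sum\theta_i=\rho$ are attained at uniform vectors.
\end{thm}

For independent trials this is due to Hoeffding \cite{Ho}. His argument uses that probabilities are affine in each $\theta_i$, which is no longer true here.

Our last result concerns ordinary, independent signs.

\begin{thm}\label{D}
For every $\delta\in(0,1)$ there are $\kappa>0$ and $\ell\in\mathbb N$ with the following property. Let $(a_{ij})$ be a real matrix with $N$ columns, all of Euclidean norm $1$. Suppose that the bipartite graph joining row $i$ to column $j$ when $|a_{ij}|\ge\kappa$ has no cycle of length at most $\ell$. Let $X=(a_{ij}r_{ij})$, where the $r_{ij}$ are independent Rademacher random variables. Then
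$$\E\,\#\{\text{eigenvalues of }X^TX\text{ greater than }1+\delta\}\le(1/2+\delta)N .$$
\end{thm}

This covers all matrices with small entries and all matrices whose support has large girth, whatever their shape. The $1\times2$ matrix $(1,1)$ shows that $1/2$ cannot be lowered.

\begin{rem}
The earlier work on free sums that we know of concerns the edges of the spectrum \cite{HP,Le,Ka,PvH} or approximation by the semicircle law \cite{Ne}. To our knowledge Theorems \ref{A} and \ref{B} are new even for scalar weights. We do not use, and do not reprove, the theorem of Keller and Klein. The closest classical statement of the form \eqref{main} is the theorem of Bakirov and Sz\'ekely \cite{BS} on Student's statistic for Gaussian variables with unequal variances.

Lemma \ref{fix} is a form of operator-valued subordination \cite{Bi,BMS}. We prove it with two known devices, the resolvent expansion of Haagerup \cite{Ha} and the fixed point argument of \cite{HRS}. The formula \eqref{bethe} is of Bethe type; see \cite{BBGSS} for such a formula on trees. The new steps are the reduction to projections in Lemma \ref{red} and the analysis of the maximizers.
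\end{rem}

\section{Proof of the Theorems}

The lemmas stated in this section are proved in Section 3. We write $\C^+$ for the open upper half-plane and use principal logarithms and arguments.

We shall use the Earle--Hamilton theorem \cite{EH} in the following form. A holomorphic map of a product of half-planes into a compact subset of that product is a strict contraction for the Carath\'eodory metric. It therefore has a unique fixed point, at which its derivative has spectral radius less than $1$. By the implicit function theorem, the fixed point inherits smooth or holomorphic dependence on parameters.

\subsection*{Reduction to projections}

Partition $\{1,\dots,n\}$ into blocks. Let $K_{ij}=1$ if $i$ and $j$ lie in the same block, and $K_{ij}=0$ otherwise. Several blocks are needed only for Theorem \ref{D}. On $M_n(\cA)$ we use the trace $\Tr y=\sum_i\tau(y_{ii})$, and we identify vectors in $\C^n$ with diagonal matrices. For a projection $\Pi\in M_n(\cB)$ put
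$$U=\diag(\epsilon_1,\dots,\epsilon_n),\qquad H=\Pi U^*KU\Pi,\qquad\rho=\Tr\Pi .$$
Let $\nu_\Pi$ be the spectral distribution of $H$ in the algebra $\Pi M_n(\cA)\Pi$ with respect to $\Tr$. It is a measure of mass $\rho$ on $[0,n]$. Put
$$\Theta_\Pi(z)=\int\arg(z-t)\,\dd\nu_\Pi(t),\qquad z\in\C^+ .$$
If $\lambda$ is not an atom of $\nu_\Pi$, then $\Theta_\Pi(\lambda+\ii\eta)\to\pi\nu_\Pi(\lambda,\infty)$ as $\eta\downarrow0$.

Two choices of $\Pi$ matter. First, take one block, let $A$ be the column with entries $a_i$, and put $\Pi=AA^*$. Since $A^*A=1$ and $A^*HA=S^*S$, we have $\rho=1$, and $\nu_\Pi$ is the law of $S^*S$.

Second, take $\Pi=\diag(p_1,\dots,p_n)$, where $p_i\in\cB$ is a projection of trace $\theta_i$. We then write $\nu_\theta$ and $\Theta_\theta$. For one block, $H=v^*v$, where $v$ is the row with entries $\epsilon_ip_i$. By (F), $vv^*=\sum\epsilon_ip_i\epsilon_i^*$ is a sum of free projections. Hence
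\begin{equation}\label{numu}
\nu_\theta=\mu_\theta+(\rho-1)\delta_0 .
\end{equation}
For several blocks, $\nu_\theta$ is the sum of the measures of the blocks. The measure $\mu_\theta$ is weakly continuous in $\theta$, since its moments are polynomials in $\theta$.

If $\Pi_{ii}=0$, then row and column $i$ of $\Pi$ vanish, and the index $i$ can be deleted without changing $\nu_\Pi$.

\begin{lem}\label{fix}
Suppose that all $\Pi_{ii}\ne0$, and let $z\in\C^+$. For $d\in(\C^+)^n$ let $W$ be the inverse of $D=\Pi d\Pi$ in $\Pi M_n(\cB)\Pi$, and put
$$m_i=\tau(W_{ii}),\qquad\zeta_i=\frac1{m_i}-d_i,\qquad Q_i=\sum_{j\ne i}\frac{K_{ij}}{z+\zeta_j}.$$
Then $m_i\neq0$ and $\Im\zeta_i\ge0$. The equations
\begin{equation}\label{fp}
d_i=z-\frac1{1-Q_i},\qquad i=1,\dots,n,
\end{equation}
have a unique solution in $(\C^+)^n$. At this solution $\int(z-t)^{-1}\dd\nu_\Pi(t)=\sum m_i$ and
\begin{equation}\label{bethe}
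\Theta_\Pi(z)=\Im\Big(\Tr\log D+\Tr\log(z+\zeta-K)-\sum_i\log(d_i+\zeta_i)\Big).
\end{equation}
Under a smooth deformation of $\Pi$, or of $\theta\in(0,1]^n$ in the diagonal case, the derivative of $\Theta_\Pi(z)$ equals that of $\Im\Tr\log D$ with $d$ held fixed.
\end{lem}

Here $\log D$ is taken in $\Pi M_n(\cB)\Pi$. In the diagonal case the lemma gives
\begin{equation}\label{diag}
m_i=\frac{\theta_i}{d_i},\qquad\Tr\log D=\sum_i\theta_i\log d_i,\qquad\frac{\partial\Theta_\theta(z)}{\partial\theta_i}=\arg d_i .
\end{equation}

\begin{lem}\label{red}
For every $\Pi$ and every $z\in\C^+$ there are $\theta',\theta''\in[0,1]^n$, each with sum $\Tr\Pi$, such that
$$\Theta_{\theta'}(z)\le\Theta_\Pi(z)\le\Theta_{\theta''}(z).$$
\end{lem}

\subsection*{Proof of Theorem \ref{A}}

We show that for every partition, every $\Pi$ and every $\eta>0$,
\begin{equation}\label{arctan}
\Theta_\Pi(1+\ii\eta)-\frac\pi2\rho=\int\arctan\frac{t-1}\eta\,\dd\nu_\Pi(t)\le0 .
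\end{equation}
Letting $\eta\downarrow0$ then gives
\begin{equation}\label{half}
\nu_\Pi(1,\infty)\le\nu_\Pi[0,1),
\end{equation}
which contains the theorem. The case of equality is $T_2(1)=1/2$.

By Lemma \ref{red} we may take $\Pi$ diagonal, and by additivity we may take one block. Put $z=1+\ii\eta$ and let $\theta$ maximize $\Theta_\theta(z)-\frac\pi2\sum\theta_i$ over the whole cube $[0,1]^n$. Delete the zero coordinates.

Suppose that at least three coordinates remain. By \eqref{diag} we have $\arg d_i\ge\pi/2$ for all $i$, with equality if $\theta_i<1$. In either case $\zeta_i=(1/\theta_i-1)d_i$ has real part zero. Thus the numbers $u_j=1/(z+\zeta_j)$ have the form $1/(1+\ii s_j)$ with $s_j>0$, and so
$$\Re u_j=|u_j|^2,\qquad\Re(u_j\overline{u_l})>0 .$$
Since $Q_i$ is a sum of at least two of them, $|Q_i|^2>\Re Q_i$. Now \eqref{fp} gives
$$\Re d_i=\frac{|Q_i|^2-\Re Q_i}{|1-Q_i|^2}>0,$$
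which contradicts $\arg d_i\ge\pi/2$.

So at most two coordinates remain. If there are two, conjugation by $\diag(1,-1)$ changes the sign of $H-\Pi$. If there are fewer, $H=\Pi$. In both cases $\nu_\theta$ is symmetric about $1$, and the maximum is $0$. This proves \eqref{arctan}. \qed

\subsection*{Proof of Theorem \ref{C}}

For $0<\theta<1$ and $\omega\in\C^+$ put
$$G_\theta(\omega)=\frac\theta{\omega-1}+\frac{1-\theta}\omega=\frac{\omega-1+\theta}{\omega(\omega-1)} .$$
A \emph{system} at $z\in\C^+\cup\mathbb R$ consists of finitely many triples $(n_j,\theta_j,\omega_j)\in(0,\infty)\times(0,1)\times\C^+$ and a number $F=1/G\in\C^+$ such that
\begin{equation}\label{sys}
G_{\theta_j}(\omega_j)=G\quad\text{for all }j,\qquad z=F+\sum_jn_j(\omega_j-F).
\end{equation}
The multiplicities $n_j$ need not be integers. Put
$$\phi_j=\arg(\omega_j-1)-\arg\omega_j\in(0,\pi),\qquad
\Psi=\arg F+\sum_jn_j(\theta_j\phi_j+\arg\omega_j-\arg F).$$
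We have $\dd(\theta_j\phi_j+\arg\omega_j)=\phi_j\dd\theta_j+\Im(G\dd\omega_j)$ and $\dd\arg F=\Im(G\dd F)$. With \eqref{sys}, this gives along any smooth family of systems
\begin{equation}\label{dpsi}
\dd\Psi=\Im(G\,\dd z)+\sum_j\phi_j\,\dd(n_j\theta_j)+\sum_j\big(\arg(\omega_jG)-\Im(\omega_jG)\big)\dd n_j .
\end{equation}

Let $\theta\in(0,1)^n$ and $z\in\C^+$. The subordination theorem \cite{Bi,BB} states that there is a system with all $n_j=1$ and $G=\int(z-t)^{-1}\dd\mu_\theta(t)$. Its vector $\omega$ is a fixed point of
$$\omega_i\mapsto z-\sum_{j\ne i}\Big(\theta_j+\frac{\theta_j(1-\theta_j)}{\omega_j-1+\theta_j}\Big).$$
This map sends $\{\Im\omega>\frac12\Im z\}^n$ into a compact subset of itself, so the system is unique and smooth in $(\theta,z)$. By \eqref{dpsi} and the limit $z\to\ii\infty$,
\begin{equation}\label{I}
I(\theta,z):=\int\arg(z-t)\,\dd\mu_\theta(t)=\Psi,\qquad\frac{\partial I}{\partial\theta_i}=\phi_i .
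\end{equation}

We also need a case of this on the real line. If a system at a real point $\lambda$ consists of one triple $(n,t,\omega)$ with $n$ an integer, then
\begin{equation}\label{unif}
\Psi=\pi\mu_{(t,\dots,t)}(\lambda,\infty).
\end{equation}
Indeed, $\omega$ is a nonreal root of the monic real quadratic
\begin{equation}\label{quad}
(n\omega-\lambda)(\omega-1+t)-(n-1)\omega(\omega-1).
\end{equation}
The numbers $\omega_i$ at $\lambda+\ii\eta$ are all equal, by uniqueness, and are roots of \eqref{quad} with $\lambda+\ii\eta$ in place of $\lambda$. Hence they converge to $\omega$. In particular $G$ stays bounded, so $\lambda$ is not an atom, and \eqref{unif} follows from \eqref{I}.

We turn to the theorem. Tails are right-continuous and there are finitely many uniform vectors with sum $\rho$. So it suffices to treat noninteger $\lambda$, and we may assume $0<\lambda<n$. An atom of a free convolution is a sum of atoms of the factors \cite{BV}, so no $\mu_\theta$ has an atom at $\lambda$. Therefore $J(\theta)=\mu_\theta(\lambda,\infty)$ is continuous, and
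\begin{equation}\label{lim}
I(\theta^\eta,\lambda+\ii\eta)\to\pi J(\theta)\qquad\text{whenever }\theta^\eta\to\theta\text{ and }\eta\downarrow0 .
\end{equation}
Replacing each projection by its complement exchanges the minimum and the maximum. We treat the maximum over $\Delta=\{\theta\in[0,1]^n:\sum\theta_i=\rho\}$ by induction on $n$. The case $n=1$ is trivial. If some maximizer has a coordinate $0$ or $1$, the induction hypothesis applies. So assume that
\begin{equation}\label{int}
n\ge2\text{ and every maximizer of }J\text{ on }\Delta\text{ lies in }(0,1)^n .
\end{equation}

Let $\theta^\eta$ maximize $I(\cdot,\lambda+\ii\eta)$ on $\Delta$. Along a sequence $\eta\downarrow0$ we have $\theta^\eta\to\theta$, and $\theta$ maximizes $J$ by \eqref{lim}. Thus $\theta$, and $\theta^\eta$ for small $\eta$, lie in $(0,1)^n$. By \eqref{I}, the angles $\phi_i$ of the system of $\theta^\eta$ have a common value $\phi$. Pass to a subsequence along which $\phi$ converges in $[0,\pi]$, and $F$ and the $\omega_i$ converge in the Riemann sphere.

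\begin{lem}\label{nondeg}
In this situation the limits of $F$ and of the $\omega_i$ lie in $\C^+$.
\end{lem}

The limits therefore form a system at $\lambda$, with equal angles and with $\Psi=\pi J(\theta)$.

\begin{lem}\label{equal}
In this situation $\theta_1=\dots=\theta_n$.
\end{lem}

So $J$ has a uniform maximizer, which completes the induction. \qed

\subsection*{Proof of Theorem \ref{B}}

Take one block and $\Pi=AA^*$. Let $\lambda=\xi^2>0$ be neither an integer nor an atom of $\nu_\Pi$. Apply Lemma \ref{red} at $z=\lambda+\ii\eta$, and let $\eta\downarrow0$ along a sequence for which $\theta'$ and $\theta''$ converge. By \eqref{numu}, \eqref{lim} and Theorem \ref{C}, the number $\P\{|S|>\xi\}$ lies between the least and the greatest value of $\mu_\theta(\lambda,\infty)$ over uniform $\theta$ with sum $1$. Such a $\theta$ has $k$ coordinates equal to $1/k$, for some $k\le n$, and its other coordinates are zero.

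For this $\theta$ we have $\mu_\theta(\xi^2,\infty)=T_k(\xi)$ for all $\xi\geq0$. To see it, take $n=k$ and compare the diagonal model with the projection whose entries all equal $1/k$. In both models the solution of \eqref{fp} is a constant vector, by uniqueness and symmetry. In both, a constant vector $d$ gives $m_i=1/(kd_i)$. So the solutions agree, and hence so do the Cauchy transforms of the two measures.

This proves \eqref{main} for a dense set of $\xi$, and by right-continuity for all $\xi\ge0$. The choice $a_1=\dots=a_k=k^{-1/2}$, with the other $a_i$ zero, shows that the bounds are attained.

\begin{lem}\label{mono}
Let $k\ge2$ and $\xi>0$. If $\xi^2\ge2$, then $T_k(\xi)\le T_{k+1}(\xi)$. If $\xi^2\le2-1/k$, then $T_k(\xi)>T_{k+1}(\xi)$.
\end{lem}

Since $T_1=1_{[0,1)}$ and $T_k\to T_\infty$, this gives a), b) and the monotonicity in c). For $0<\xi<1$ and $n\ge2$ the minimum in \eqref{main} is $T_n(\xi)$. Letting $\xi\uparrow1$ gives $\P\{|S|\ge1\}\ge T_n(1)$, which completes c). \qed

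\subsection*{Proof of Theorem \ref{D}}

Put $C=2/\delta$. At most $\delta N/2$ rows have squared norm greater than $C$. Deleting them lowers the number of eigenvalues above $1+\delta$ by at most $\delta N/2$. Next restore the norm of each column by appending a new row with a single entry. This adds a nonnegative diagonal matrix to $X^TX$ and creates no cycle. It now suffices to prove the bound $(1/2+\delta/2)N$ when all rows have squared norm at most $C$.

Take as indices the positions $e=(i,j)$ with $a_e\ne0$, and take the rows as blocks. Let the $\epsilon_e$ be free Rademacher variables. Let $A$ be the scalar isometry with $A_{(i,j),j}=a_{ij}$ and all other entries zero, and put $\Pi=AA^*$. Then $\rho=N$, and $\nu=\nu_\Pi$ is the spectral distribution of $\widetilde X^*\widetilde X$, where $\widetilde X=(a_{ij}\epsilon_{ij})$. By \eqref{half}, $\nu(1,\infty)\le N/2$.

Both $\int t^k\dd\nu$ and $\E\operatorname{tr}(X^TX)^k$ are sums of products of the $a_e$ along closed walks of length $2k$ that start at a column. The first sum runs over the walks that reduce to a point by erasing immediate returns. The second runs over the larger class of walks that use each edge an even number of times.

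A walk of the first class is closed in the universal cover. There it has at most $4^k$ possible patterns of outward and inward steps. Each outward step and its return contribute a factor $a_e^2$, and these factors sum to at most $C$ at any vertex. Hence $\int t^k\dd\nu\le(4C)^kN$, so $\nu$ is supported on $[0,4C]$.

A closed walk whose edges form a tree belongs to both classes. Suppose that $2k\le\ell$. Any other walk of the second class contains a cycle, and this cycle has an edge with $|a_e|<\kappa$. The weight of the walk is at most $\kappa^2\prod a_e^2$, where the product is over a spanning tree of its edges that avoids this edge. We sum over the finitely many shapes of the walk and choices of the edge, and then over the vertices, removing one leaf at a time. This gives
$$\Big|\E\operatorname{tr}(X^TX)^k-\int t^k\dd\nu\Big|\le c_kC^k\kappa^2N,$$
where $c_k$ depends only on $k$.

Choose a polynomial $f$, depending only on $\delta$, with $f\ge1_{(1+\delta,\infty)}$ on $[0,\infty)$ and $f\le1_{(1,\infty)}+\delta/4$ on $[0,4C]$. One obtains it by Weierstrass approximation on $[0,4C+2]$, followed by adding a high power of $t/(4C+1)$. Take $\ell=2\deg f$ and $\kappa$ small. Then
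$$\E\operatorname{tr}f(X^TX)\le\int f\,\dd\nu+\delta N/4\le(1/2+\delta/2)N,$$
as required. \qed

\section{Proof of the Lemmas}

\noindent\textbf{Proof of Lemma \ref{fix}}: Put $\eta=\Im z$. We have $-\Im W=W^*(\Im d)W$, so
$$-\Im m_i=\sum_j(\Im d_j)\,\tau(W_{ji}^*W_{ji})\ge(\Im d_i)|m_i|^2 .$$
The sum is positive, because $DW=\Pi$ and column $i$ of $\Pi$ is not zero. Hence $m_i\ne0$ and $\Im\zeta_i\ge0$.

It follows that $Q_i$ lies in the closed disc with centre $-\ii n/(2\eta)$ and radius $n/(2\eta)$. This disc does not contain $1$. So the right side of \eqref{fp} is bounded and has imaginary part at least $\eta$. The Earle--Hamilton theorem gives a unique solution, which is holomorphic in $z$ and smooth under the stated deformations. By the formula for the inverse of a rank one perturbation, at this solution
\begin{equation}\label{sm}
\big[(z+\zeta-K)^{-1}\big]_{ii}=\Big(z+\zeta_i-\frac1{1-Q_i}\Big)^{-1}=\frac1{d_i+\zeta_i}=m_i .
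\end{equation}

Put $Y=U^*(z+\zeta-K)^{-1}U$, $Y_0=Y-m$ and $W_0=W-m$. We have $z-U^*KU=Y^{-1}-m^{-1}+d$ and $\Pi dW=\Pi$. Therefore
$$\Pi(z-U^*KU)W=\Pi Y^{-1}(W-Ym^{-1}W+Y)=\Pi Y^{-1}(m-Y_0m^{-1}W_0).$$
Let $z=\ii\eta$ with $\eta\to\infty$. Then $d_i=z+O(1)$, $W=\Pi/z+O(\eta^{-2})$, $m^{-1}=O(\eta)$ and $Y_0=O(\eta^{-2})$. So $m^{-1}Y_0m^{-1}W_0=O(1/\eta)$, and the resolvent of $H$ in $\Pi M_n(\cA)\Pi$ equals
$$W(m-Y_0m^{-1}W_0)^{-1}Y=\sum_{k\ge0}(m+W_0)(m^{-1}Y_0m^{-1}W_0)^km^{-1}(m+Y_0).$$
This is $m$ plus a sum of nonempty alternating words in $W_0$ and $Y_0$, with scalar diagonal matrices between the letters.

Each of these words has trace zero. Indeed, $Y_0$ has zero diagonal by \eqref{sm}, and its other entries are multiples of $\epsilon_i^*\epsilon_j$ with $i\ne j$. Each entry of $W_0$ is an element of $\cB$ of trace zero plus a scalar, and the scalar vanishes on the diagonal. So a diagonal entry of the word is a linear combination of nonempty products of elements of trace zero in which neighbours come from different free algebras. We conclude that $\int(z-t)^{-1}\dd\nu_\Pi=\sum m_i$ for large imaginary $z$, and by analytic continuation for all $z\in\C^+$.

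Let $L$ be the expression in brackets in \eqref{bethe}, regarded as a function of independent variables $z,d,\zeta$. By the definition of $m_i$ and \eqref{sm}, its partial derivatives in $d_i$ and $\zeta_i$ vanish at the solution, and its partial derivative in $z$ is $\sum m_i$. Thus along the solution $L-\int\log(z-t)\dd\nu_\Pi$ is constant. As $z\to\ii\infty$, both $z+\zeta_i$ and $d_i+\zeta_i$ equal $z/\tau(\Pi_{ii})+O(1)$. So both sides of \eqref{bethe} tend to $\pi\rho/2$, and \eqref{bethe} follows. The last assertion follows from \eqref{bethe} and the vanishing of the same partial derivatives. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{red}}: Fix $n$, the partition, $z$ and $\rho>0$. The supremum and the infimum of $\Theta_\Pi(z)$, over all data satisfying (F) and all $\Pi$ with trace $\rho$, are attained. Indeed, the tracial ultraproduct of an extremizing sequence again satisfies (F), and its measure $\nu_\Pi$ is a weak limit of the measures of the sequence. It suffices to show that an extremal $\Pi$ has the same value as some diagonal projection of trace $\rho$. We delete the indices with $\Pi_{ii}=0$ and set $\theta_i=0$ for them.

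Let $d$ solve \eqref{fp}. For $Z\in(1-\Pi)M_n(\cB)\Pi$ consider the deformation $e^{s(Z-Z^*)}\Pi e^{-s(Z-Z^*)}$. By Lemma \ref{fix}, extremality gives
$$0=\Im\Tr(WdZ+Z^*dW)=\Im\Tr\big(Z^*(dW-d^*W^*)\big).$$
Since $\Pi dW=\Pi=\Pi d^*W^*$, we may take $Z=-\ii(dW-d^*W^*)$. It follows that
$$dW=d^*W^* .$$

Write $d=|d|e^{\ii\psi}$, where $\psi$ is diagonal with entries in $(0,\pi)$. Then $W^*=e^{2\ii\psi}W$. Taking adjoints gives $W^*=We^{2\ii\psi}$. So $W$ commutes with $e^{2\ii\psi}$, and hence with $\psi$. The same holds for its range projection $\Pi$. With $D_0=\Pi|d|\Pi$ we get $D=e^{\ii\psi}D_0$, where the factors commute. Therefore $\Im\Tr\log D=\Tr(\psi\Pi)$.

The element $\Pi'=|d|^{1/2}D_0^{-1}|d|^{1/2}$, with the inverse taken in $\Pi M_n(\cB)\Pi$, is a projection. Define
$$\theta_i=\tau(\Pi'_{ii})=d_im_i\in(0,1].$$
For every function $f$, the trace property gives $\sum\theta_if(\psi_i)=\Tr(f(\psi)\Pi')=\Tr(f(\psi)\Pi)$. In particular
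$$\sum_i\theta_i=\rho,\qquad\sum_i\theta_i\arg d_i=\Im\Tr\log D .$$
Since $m_i=\theta_i/d_i$, the same $d$ solves \eqref{fp} for the diagonal model $\theta$, with the same $\zeta$. Now \eqref{bethe} and \eqref{diag} give $\Theta_\theta(z)=\Theta_\Pi(z)$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{nondeg}}: Along the sequence we have
$$F=\frac{\omega_i(\omega_i-1)}{\omega_i-1+\theta_i^\eta},\qquad\lambda+\ii\eta=F+\sum_i(\omega_i-F).$$
Suppose that $F\to\infty$. Then each $\omega_i$ tends either to $\infty$, so that $\phi_i\to0$, or to $1-\theta_i$, so that $\phi_i\to\pi$. The angles are equal, so the same alternative holds for all $i$. In the first case $\omega_i-F\to\theta_i$, and in the second the $\omega_i$ are bounded. Both contradict the second equation, since $n\ge2$.

Hence $F$ and the $\omega_i$ have finite limits, which we denote by the same letters. If $F\in\C^+$, then all $\omega_i\in\C^+$ and we are done. If $F=0$, then $\omega_i\in\{0,1\}$ and $\lambda$ is an integer, which is excluded.

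There remains the case of real $F\ne0$. Then $\omega_i\in\mathbb R\setminus\{0,1\}$, $\phi\in\{0,\pi\}$, and by \eqref{I} and \eqref{lim},
$$\pi J(\theta)=\rho\phi+\sum_i\arg\omega_i-(n-1)\arg F,$$
where negative numbers have argument $\pi$. Let $\theta^0=(1,\dots,1,\rho-\lfloor\rho\rfloor,0,\dots,0)\in\Delta$. We show that $J(\theta^0)\ge J(\theta)$, contrary to \eqref{int}.

Let $\phi=\pi$. Then all $\omega_i\in(0,1)$, so $J(\theta)$ is $\rho$ or $\rho-n+1$. In the first case $\rho\le1$, and Markov's inequality gives $\lambda<1$, as $\lambda$ is not an integer. Hence $J(\theta^0)=\rho$. In the second case $\rho\ge n-1$, and $J(\theta^0)\ge\rho-n+1$ because $\lambda<n$.

Let $\phi=0$. Then no $\omega_i$ lies in $[0,1]$, and each has the sign of $F$. If $F>0$, then $J(\theta)=0$. If $F=-f<0$, put
$$b_i=\omega_i-F=\frac{\theta_i\omega_i}{\omega_i-1+\theta_i}\in(0,1).$$
The equations become $\theta_i=b_i+b_i(1-b_i)/f$ and $\lambda=\sum b_i-f$. Write $\sum b_i=k+r$ with $k$ an integer and $0\le r<1$. By concavity, $\sum b_i(1-b_i)\ge r(1-r)$. If $f\ge r$, then $\lambda\le k\le\rho$. If $f<r$, then $\rho\ge k+r+(1-r)=k+1>\lambda$. In both cases $\lambda<\lfloor\rho\rfloor$, so $J(\theta^0)=1$. \qed

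\bigskip
\noindent\textbf{Proof of Lemma \ref{equal}}: Suppose that the $\theta_i$ are not all equal. We first show that they take exactly two values, the smaller one only once. We then deform the multiplicity of the smaller value from $1$ to $0$ and find that $\Psi$ increases.

\medskip
\emph{Step 1: coordinates.} Consider one pair $(\theta,\omega)\in(0,1)\times\C^+$, with angle $\phi$. Write
$$G_\theta(\omega)=g-\ii h,\qquad\beta=h\cot\phi,\qquad\frac\theta{\omega-1}=-\alpha-\ii hx .$$
Both terms of $G_\theta(\omega)$ have negative imaginary part, so $h>0$ and $0<x<1$. Comparing arguments and imaginary parts gives
\begin{equation}\label{two}
\frac{\theta\omega}{\omega-1}=x(\beta-\ii h),\qquad\frac{(1-\theta)(\omega-1)}\omega=(1-x)(\beta+\ii h).
\end{equation}
From the real parts, and from $\omega G_\theta(\omega)=1+\theta/(\omega-1)$, we get
\begin{equation}\label{lin}
\theta=\alpha+\beta x,\qquad g=1-2\alpha-\beta,\qquad\omega G_\theta(\omega)=1-\alpha-\ii hx .
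\end{equation}
Multiplying the equations \eqref{two} shows that $x$ is a root of
$$q_h(x)=(\alpha+\beta x)(1-\alpha-\beta x)-(\beta^2+h^2)x(1-x).$$
This quadratic has leading coefficient $h^2$. In a system with equal angles, $g,h,\beta,\alpha$ do not depend on the index, and $x_i$ determines $\theta_i$ and $\omega_i$.

\medskip
\emph{Step 2: $\beta>0$ and $n\ge3$.} In the limit system the $\theta_i$ are not all equal. So $\beta\ne0$, and $q_h$ has two roots $0<x_-<x_+<1$, both of which occur among the $x_i$. Put $\gamma=\alpha+\beta$. Evaluating $q_h$ at $0$ and $1$ gives
\begin{equation}\label{roots}
\alpha(1-\alpha)=h^2x_-x_+,\qquad\gamma(1-\gamma)=h^2(1-x_-)(1-x_+).
\end{equation}
Hence $\alpha,\gamma\in(0,1)$. After multiplication by $G$, the last equation in \eqref{sys} becomes
\begin{equation}\label{sum}
\sum_ix_i=\lambda,\qquad n\alpha+\lambda g=1 .
\end{equation}
Put $w(x)=\alpha(1-x)+(1-\gamma)x$ and $w_\pm=w(x_\pm)>0$. By \eqref{sum}, $\sum w(x_i)=1$. Thus $w_-+w_+\le1$, with equality if $n=2$. On the other hand,
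\begin{align*}
1-w_--w_+&=(1-2\alpha)(1-x_-)(1-x_+)+(2\gamma-1)x_-x_+\\
&\qquad+\beta\big(x_-(1-x_+)+x_+(1-x_-)\big)\\
&=\beta\Big(\frac{\alpha\gamma+(1-\alpha)(1-\gamma)}{h^2}+x_-(1-x_+)+x_+(1-x_-)\Big),
\end{align*}
where we used \eqref{roots}. Therefore $\beta>0$ and $n\ge3$.

\medskip
\emph{Step 3: the root $x_-$ occurs only once.} By \eqref{two},
$$-\omega(\omega-1)G_\theta'(\omega)=\beta+\ii h(1-2x).$$
So where $\beta>0$, the point $\omega$, and hence $\phi$, is locally a smooth function of $(\theta,G)$. Keep $G$ fixed and differentiate the relations
$$\theta=\tfrac12(1-g)+\beta(x-\tfrac12),\qquad\theta(1-\theta)=(\beta^2+h^2)x(1-x).$$
Eliminating $\dd x$ gives
$$q_h'(x)\,\dd\theta=\big(2h^2(x-\tfrac12)^2+\tfrac12\beta^2\big)\dd\beta .$$
At the smaller root $q_h'<0$. Since $\beta=h\cot\phi$, it follows that $\partial\phi/\partial\theta>0$ there.

Suppose that $x_i=x_j=x_-$ in the limit, with $i\ne j$. For small $\eta$, both indices then correspond to the smaller root in the system of $\theta^\eta$. So $\theta_i^\eta=\theta_j^\eta$ and $\omega_i=\omega_j$. Replace these two coordinates by $\theta_i^\eta+s$ and $\theta_j^\eta-s$. By symmetry $G$ is an even function of $s$. By \eqref{I}, the second derivative of $I$ at $s=0$ is therefore $2\,\partial\phi/\partial\theta>0$. This contradicts the maximality of $\theta^\eta$.

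Thus $x_-$ occurs once, and $(n-1)w_+=1-w_-$. From \eqref{roots} and $1-w_-=(1-\alpha)(1-x_-)+\gamma x_-$ we get
$$\alpha(1-w_-)(1-x_+)=\gamma x_-w_+ .$$
Hence $(n-1)(1-x_+)=\gamma x_-/\alpha>x_-$, and so
\begin{equation}\label{nl}
n-\lambda=(1-x_-)+(n-1)(1-x_+)>1 .
\end{equation}

\medskip
\emph{Step 4: a deformation.} Keep $n,\lambda,\alpha,\beta,g$ fixed and let $h$ vary. Put $\bar x=\lambda/n$, $V_1=\bar x(1-\bar x)$ and
$$V=-\frac{q_h(\bar x)}{h^2}=V_1-\frac{q_0(\bar x)}{h^2}.$$
At the original value of $h$, this equals $V_*=(\bar x-x_-)(x_+-\bar x)\in(0,V_1)$. So $q_0(\bar x)>0$, and $h\mapsto V$ is an increasing bijection of some interval $[h_0,\infty)$, with $h_0>0$, onto $[0,V_1)$.

The values $q_h(0)$ and $q_h(1)$ are positive and do not depend on $h$. So for $V>0$ the roots satisfy $0<x_-<\bar x<x_+<1$. Their sum is an affine function of $h^{-2}$, and therefore
$$x_-+x_+-2\bar x=c_0+c_1V$$
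for some constants $c_0,c_1$. Define positive multiplicities $n_\pm$ by $n_-+n_+=n$ and $n_-x_-+n_+x_+=\lambda$. Then
$$\frac{n_--n_+}{\sqrt{n_-n_+}}=\frac{c_0+c_1V}{\sqrt V}.$$
The left side increases with $n_-$. So $\dd n_-/\dd V$ has the sign of $c_1V-c_0$.

We claim that $c_0<0$ and that $c_1V>c_0$ for $0<V\le V_*$. At $V_*$ we have $n_-=1<n_+$, so $c_0+c_1V_*<0$. This proves the claim if $c_1>0$. As $V\to V_1$, the roots tend to $0$ and $1$, so $n_-\to n-\lambda$, which exceeds $1$ by \eqref{nl}. Hence $c_1V'>c_0$ for some $V'>V_*$. This proves the claim if $c_1\le0$.

Thus $n_-$ increases strictly from $0$ to $1$ as $V$ runs from $0$ to $V_*$. At $V=0$ we have $x_+=\bar x$ and $0<x_-<\bar x$.

\medskip
\emph{Step 5: the value along the deformation.} Put
$$\theta_\pm=\alpha+\beta x_\pm\in(0,1),\qquad\omega_\pm=1-\frac{\theta_\pm}{\alpha+\ii hx_\pm}\in\C^+,\qquad G=g-\ii h .$$
The first equation of \eqref{two} holds by definition, and the second follows from $q_h(x_\pm)=0$. Hence $G_{\theta_\pm}(\omega_\pm)=G$, and the two angles are equal. By \eqref{lin} and \eqref{sum}, the triples $(n_\pm,\theta_\pm,\omega_\pm)$ form a system at $\lambda$. Also $n_-\theta_-+n_+\theta_+=n\alpha+\beta\lambda=\rho$ is constant.

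Put $u=h(x_+-x_-)>0$. By \eqref{dpsi} and \eqref{lin},
$$\dd\Psi=\Big(\arctan\frac{hx_+}{1-\alpha}-\arctan\frac{hx_-}{1-\alpha}-u\Big)\dd n_-=(\arctan u-u)\,\dd n_- .$$
The second equality uses the subtraction formula for the arctangent and \eqref{roots}. So $\Psi$ decreases strictly on $[0,V_*]$. At $V_*$ its value is $\pi J(\theta)$. At $V=0$ only the triple $(n,\rho/n,\omega_+)$ remains, and by \eqref{unif} the value is $\pi J(\rho/n,\dots,\rho/n)$. This contradicts the maximality of $\theta$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{mono}}: Put $\lambda=\xi^2$. If $\lambda\ge4(1-1/k)$, then $\lambda\ge2$ and $T_k(\xi)=0$, so there is nothing to prove. Otherwise, for real $s\in[k,k+1]$, consider the system at $\lambda$ with the single triple $(s,1/s,\omega)$. By \eqref{quad}, $\omega$ is the root in $\C^+$ of
$$\omega^2-\lambda\omega+\lambda(1-1/s)=0 .$$
So $\Re\omega=\lambda/2$ and $|\omega-1|^2=1-\lambda/s>0$. By \eqref{unif}, $\Psi$ equals $\pi T_k(\xi)$ at $s=k$ and $\pi T_{k+1}(\xi)$ at $s=k+1$.

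The number $v=\omega G=1+1/(s(\omega-1))$ has negative imaginary part, and
$$\Re v-1=\frac{\lambda-2}{2(s-\lambda)},\qquad|v|^2-1=\frac{\lambda-2+1/s}{s-\lambda}.$$
By \eqref{dpsi}, $\dd\Psi/\dd s=|\Im v|-|\arg v|$. If $\lambda\ge2$, then $\Re v\ge1$ and the derivative is positive. If $\lambda\le2-1/k$, then $|v|\le1$ and the derivative is negative. \qed

\end{document}
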